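# Reverse Gill-Massar Bound: A Guaranteed Risk Reduction for Qudit Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian Gill-Massar (B-GM) bound of Zhao, Yamagata and Suzuki limits how far a measurement can lower the Bayes risk. The limit depends only on the dimension $d$ and the spectrum of one matrix, and for qubits it is exact. We ask how much reduction the same data *guarantee* when $d>2$. For the natural weight, the B-GM inequality says that the reduction is at most $d-1$. We prove that it is at least $d-\sqrt{d^2-n}$ for every $n$-parameter model. This is the exact worst case whenever it is an integer, and is within one of it otherwise. For arbitrary weights we determine the worst case up to a factor $11/5$. The same method determines the optimal single-copy Bures error in point estimation, at every full-rank state, up to a factor $1+O(1/d)$. This error never exceeds $4/3$ times the Gill-Massar bound, and the constant $4/3$ is optimal.

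**Index Terms:** Quantum parameter estimation, Bayesian upper bound, Gill-Massar inequality, reversible Markov chain.

## I. Introduction

A quantum system can carry information about many more parameters than one measurement can read. Gill and Massar [2] quantified this for a $d$-level system: the classical Fisher information, normalized by its quantum counterpart, has trace at most $d-1$. Zhao, Yamagata and Suzuki [1] carried this Gill-Massar (GM) inequality over to Bayesian estimation, where it complements the bounds of [3], [4]. Their B-GM bound equals the optimal risk of every qubit model, but their examples show that it can be far too optimistic in higher dimensions.

Beyond qubits, attainability is understood in special cases. Yamagata [5] found the exact Fisher information region of spin-factor models. The GM bound for the Bures error is attained for pure-state models [7] and at the maximally mixed state [8], but not at every mixed state [9]. Randomized measurements are optimal up to constant factors for pure states and certain well-conditioned low-rank states [10]. Adaptive single-copy tomography needs order $d^3$ copies, up to logarithms [11], [12]. Measuring in pairs of eigenvectors, as in [12], retains a fraction $1/(2d-1)$ of the information in every direction, which comes within a factor of about two of the GM bound. On the Bayesian side, Albarelli, Branford and Rubio [6] bounded the optimal risk by twice the Personick-type bound, although that guarantee can exceed the prior risk.

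However, to our knowledge the reverse question has not been asked: given only the data entering the B-GM bound, how small can the optimal risk reduction be? Let $\gamma$ be the largest normalized trace achieved by a measurement on an $n$-parameter model. Our main result is the left half of
$$d-\sqrt{d^2-n}\ \le\ \gamma\ \le\ d-1 .$$
We call it the *reverse Gill-Massar inequality*. It cannot be improved when its left side is an integer. The proof associates a reversible Markov chain with each measurement, and builds measurements from suitable chains. This also gives a guarantee for arbitrary weights. In point estimation, it shows that the worst-case asymptotic infidelity from $N$ single-copy measurements has leading term $d^3/(3N)$, whereas the GM bound gives $d^3/(4N)$.

Section II fixes notation and recalls the existing bounds. The new bounds are proved in Sec. III and illustrated in Sec. IV. Section V lists what remains open.

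## II. Preliminaries

### A. Problem Settings

Let $\{S_\theta\}$ be an $n$-parameter model on $\mathbb C^d$, $d\ge2$, with weight matrix $\mathsf W>0$. A bar denotes the prior average. Put $S_B=\overline{S_\theta}$ and $\mathsf M_{jk}=\overline{\theta_j\theta_k}$. On the real space of Hermitian matrices we use
$$\langle A,B\rangle=\mathrm{Tr}\{(S_B\circ A)B\},\qquad S_B\circ A=\tfrac12(S_BA+AS_B).$$
Define $L_j$ by $S_B\circ L_j=\overline{\theta_jS_\theta}$. Set $\mathsf K_{jk}=\langle L_j,L_k\rangle$ and $R=(\mathsf K-\bar\theta\bar\theta^\top)^{1/2}$. We assume $S_B>0$ and $R>0$, so that $n\le d^2-1$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $R\mathsf WR$, and put $\lambda_j=0$ for $j>n$. Let $\mathcal C_{\rm MI}$ be the least Bayes risk for the $\mathsf W$-weighted squared error, over all positive-operator-valued measures (POVMs) and estimators. We study the *risk reduction*
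$$\Delta:=\mathrm{Tr}\{\mathsf W(\mathsf M-\bar\theta\bar\theta^\top)\}-\mathcal C_{\rm MI}.$$

### B. Bayesian Gill-Massar Bound

A POVM $\Pi$ defines a quadratic form $q_\Pi$ and a self-adjoint operator $T_\Pi$ on Hermitian matrices by
$$q_\Pi(L)=\langle L,T_\Pi L\rangle=\sum_x\frac{\langle L,\Pi_x\rangle^2}{\langle I,\Pi_x\rangle}.$$
By [1, Sec. III-A], after diagonalizing $R\mathsf WR$, the model determines orthonormal matrices $\hat L_1,\dots,\hat L_n\perp I$ such that
$$\Delta=\max_\Pi\sum_j\lambda_j\,q_\Pi(\hat L_j).\tag{1}$$
Write $\hat{\mathrm J}[\Pi]_{jk}=\langle\hat L_j,T_\Pi\hat L_k\rangle$ and $\gamma=\max_\Pi\mathrm{Tr}\,\hat{\mathrm J}[\Pi]$. Thus $\gamma=\Delta$ for the natural weight $\mathsf W=R^{-2}$. The results of [1] read $\gamma\le d-1$ and $\Delta\le(d-1)\lambda_1$, with equality for $d=2$.

We use three elementary facts.

- **(F1)** $T_\Pi I=I$ and $0\le T_\Pi\le\mathrm{id}$. The upper bound follows from $\langle L,\Pi_x\rangle^2\le\mathrm{Tr}\{S_B\Pi_x\}\,\mathrm{Tr}\{S_BL\Pi_xL\}$.
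- **(F2)** Splitting POVM elements into rank-one pieces does not decrease $q_\Pi$, by the Cauchy-Schwarz inequality.
- **(F3)** Every choice of $S_B>0$, orthonormal $\hat L_j\perp I$ and positive $\lambda_j$ occurs in a model. Take $S_\theta=S_B+\sum_j\theta_j\,S_B\circ\hat L_j$ and a uniform prior on a small centered cube, with covariance $\sigma^2I_n$. Then $R=\sigma^2I_n$, and we put $\mathsf W=\sigma^{-4}\mathrm{diag}(\lambda_j)$.

### C. Gill-Massar Bound in Point Estimation

The matrix $\hat{\mathrm J}[\Pi]$ is also the classical Fisher information at $S_B$ of a model with symmetric logarithmic derivatives $\hat L_j$. For the full model, $n=d^2-1$, define
$$\mathcal C_{\rm pt}(S_B):=\inf_\Pi\mathrm{Tr}\,\hat{\mathrm J}[\Pi]^{-1}=\inf_\Pi\mathrm{Tr}\,T_\Pi^{-1}-1.$$
The quantity $\mathcal C_{\rm pt}/(4N)$ is the optimal asymptotic squared Bures error, or infidelity, of adaptive single-copy estimation at this state [2], [14]. The GM bound is $\mathcal C_{\rm pt}\ge\mathcal C_{\rm GM}:=(d+1)^2(d-1)$; see [13].

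## III. New Bounds

We work in a basis where $S_B=\mathrm{diag}(p_1,\dots,p_d)$ with $p_1\ge\dots\ge p_d$, and set
$$b_{ik}=\frac{2p_k}{p_i+p_k},\qquad\text{so that}\quad b_{ik}+b_{ki}=2.$$
An orthonormal basis of Hermitian matrices consists of $F_{ii}=|i\rangle\langle i|/\sqrt{p_i}$ and, for $i<k$,
$$F_{ik}=\frac{|i\rangle\langle k|+|k\rangle\langle i|}{\sqrt{p_i+p_k}},\qquad F_{ki}=\frac{\mathrm i\,(|i\rangle\langle k|-|k\rangle\langle i|)}{\sqrt{p_i+p_k}}.$$
For a real symmetric matrix $a$, let $H_a$ denote entrywise multiplication by $a$. Then $H_aF_{ik}=a_{ik}F_{ik}$ for all $i,k$.

### A. Measurements and Markov Chains

We first split the B-GM inequality into $d$ separate constraints.

**Lemma 1.** *For every rank-one POVM there is a nonnegative matrix $t$ such that*
$$\sum_kt_{ik}=1,\qquad p_it_{ik}=p_kt_{ki},\qquad q_\Pi(F_{ik})+q_\Pi(F_{ki})=t_{ik}+t_{ki}.$$

*Proof.* Write $\Pi_x=|\psi_x\rangle\langle\psi_x|$ and put
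$$t_{ik}=\sum_x\frac{p_k|\psi_{x,i}|^2|\psi_{x,k}|^2}{\langle\psi_x|S_B|\psi_x\rangle}.\tag{2}$$
The first two identities are immediate. For $i<k$, the numbers $\langle F_{ik},\Pi_x\rangle$ and $\langle F_{ki},\Pi_x\rangle$ are, up to sign, the real and imaginary parts of $\sqrt{p_i+p_k}\,\bar\psi_{x,i}\psi_{x,k}$. Also $\langle F_{ii},\Pi_x\rangle=\sqrt{p_i}\,|\psi_{x,i}|^2$. This gives the third identity. ∎

Thus $t$ is a Markov chain that is reversible with respect to the spectrum of $S_B$. Adding its rows gives $\mathrm{Tr}\,T_\Pi=d$, which is the B-GM inequality.

For a converse, recall that a real matrix is *completely positive* (CP) if it is a finite sum of matrices $gg^\top$ with entrywise nonnegative vectors $g$. The CP matrices form a closed convex cone that is stable under entrywise products [15]. For $w_i>0$ and $\alpha>0$, the matrices
$$\min(w_i,w_k)=\int_0^\infty 1_{s<w_i}1_{s<w_k}\,ds,\qquad (w_i+w_k)^{-\alpha}=\int_0^\infty e^{-sw_i}e^{-sw_k}\,\frac{s^{\alpha-1}ds}{\Gamma(\alpha)}\tag{3}$$
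are therefore CP. The phase averaging below is the device that relates CP matrices to separable symmetric states [16].

**Lemma 2.** *Suppose that $[2a_{ik}/(p_i+p_k)]$ is CP, that $h_i\ge0$, and that*
$$\sum_kb_{ik}a_{ik}+h_i\le1\quad\text{for all }i.\tag{4}$$
*Let $a'$ be $a$ with its diagonal replaced by $h$. Then some finite POVM satisfies $T_\Pi\ge H_{a'}$.*

*Proof.* Write $2a_{ik}/(p_i+p_k)=\sum_\nu g_{\nu i}g_{\nu k}$ with nonzero vectors $g_\nu\ge0$. For each $\nu$ and each $d$-tuple $\zeta$ of cube roots of unity, take the element
$$3^{-d}\langle\psi|S_B|\psi\rangle\,|\psi\rangle\langle\psi|,\qquad|\psi\rangle=\sum_i\zeta_i\sqrt{g_{\nu i}}\,|i\rangle.$$
Their sum is diagonal, with entries $\sum_{\nu,k}g_{\nu i}p_kg_{\nu k}=\sum_kb_{ik}a_{ik}$. By (4), elements $c_i|i\rangle\langle i|$ with $c_i\ge h_i$ complete them to a POVM.

Let $D=S_B\circ L$, so that $D_{ik}=(p_i+p_k)L_{ik}/2$. The elements with index $\nu$ contribute
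$$3^{-d}\sum_\zeta\langle\psi|D|\psi\rangle^2=\Big(\sum_ig_{\nu i}D_{ii}\Big)^2+\sum_{i\ne k}g_{\nu i}g_{\nu k}|D_{ik}|^2$$
to $q_\Pi(L)$. The completing elements contribute $\sum_ic_ip_iL_{ii}^2$. Dropping the first square, we obtain
$$q_\Pi(L)\ge\sum_{i,k}a'_{ik}\,\frac{p_i+p_k}{2}\,|L_{ik}|^2=\langle L,H_{a'}L\rangle.\qquad∎$$

### B. Reverse Gill-Massar Inequality

We apply Lemma 2 to a Metropolis-Hastings independence chain [17], whose proposal distribution is a truncation of the spectrum of $S_B$.

**Theorem 3 (Reverse Gill-Massar inequality).** *For each $m=0,\dots,d-2$ there is a POVM, depending only on $S_B$ and $m$, such that*
$$\mathrm{Tr}\,\hat{\mathrm J}[\Pi]\ge\frac{n-m(m+1)}{2(d-m)-1}.\tag{5}$$
*Consequently, every $n$-parameter model satisfies $\gamma\ge d-\sqrt{d^2-n}$.*

*Proof.* Put $r=d-m-1$ and $u=1/(2r+1)$. Choose $\kappa>0$ so that the numbers $x_i=\min(1,\kappa p_i)$ sum to $r$. Define
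$$w_i=\frac{x_i}{p_i}=\min(1/p_i,\kappa),\qquad a_{ik}=u(p_i+p_k)\min(w_i,w_k),\qquad h_i=u.$$
The CP condition holds by (3). Condition (4) holds because
$$\sum_kb_{ik}a_{ik}=2u\sum_kp_k\min(w_i,w_k)\le2u\sum_kx_k=1-u.$$
Moreover,
$$a_{ik}/u\ge\min\{1,\kappa(p_i+p_k)\}\ge\min\{1,x_i+x_k\}.$$
Lemma 2 therefore gives $T_\Pi\ge u(\mathrm{id}-H_z)$, where $z_{ii}=0$ and $z_{ik}=\max\{0,1-x_i-x_k\}$ for $i\ne k$.

The operator $H_z$ is positive semidefinite, and its trace $\sum_{i\ne k}z_{ik}$ is a convex function of $x$. The vertices of $\{x\in[0,1]^d:\sum_ix_i=r\}$ are the zero-one vectors with $m+1$ zeros. At each vertex the trace equals $m(m+1)$. Hence
$$\sum_j\langle\hat L_j,H_z\hat L_j\rangle\le\mathrm{Tr}\,H_z\le m(m+1),$$
which proves (5).

Let $n_m=d^2-(d-m)^2$. The right side of (5) is affine in $n$, equals $m$ at $n_m$, and equals $m+1$ at $n_{m+1}$. It is thus a chord of the convex function $d-\sqrt{d^2-n}$. Choosing $m$ with $n_m\le n\le n_{m+1}$ finishes the proof. ∎

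### C. Reverse Bayesian Gill-Massar Bound

For a general weight, cut the list $\lambda_1,\lambda_2,\dots$ into consecutive groups of lengths $2d-1,2d-3,\dots,3$. Explicitly, put
$$\mathcal I_k=\{j:\ d^2-k^2<j\le d^2-(k-1)^2\},\qquad\Lambda_k=\sum_{j\in\mathcal I_k}\lambda_j,\qquad\Delta_-=\sum_{k=2}^d\frac{\Lambda_k}{2k}.$$

**Theorem 4 (Reverse B-GM bound).** *There is a POVM with $T_\Pi>0$, depending only on $S_B$, such that $\sum_j\lambda_jq_\Pi(\hat L_j)\ge\Delta_-$ for every model with averaged state $S_B$ and every weight. Moreover,*
$$\mathcal C_{\rm MI}\le\mathrm{Tr}\{\mathsf W(\mathsf M-\bar\theta\bar\theta^\top)\}-\max\{\lambda_1,\Delta_-\}.\tag{6}$$

*Proof.* For $i\le m$ put $c_{im}=1+\sum_{k\le m}b_{ik}$. Define $\mu_d,\dots,\mu_1$ successively by
$$\sum_{m\ge i}\mu_mc_{im}=1.\tag{7}$$
Since $p_i\ge p_{i+1}$, we have $c_{im}\le c_{i+1,m}$ for $m>i$. By induction, all $\mu_i\ge0$. Also $\mu_d>0$.

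Let $s_i=\sum_{m\ge i}\mu_m$, $a_{ik}=\min(s_i,s_k)$ and $h_i=s_i$. The CP condition follows from (3), and (7) is (4) with equality. Hence $T_\Pi\ge H_a>0$ for some POVM.

For $j\in\mathcal I_k$, the $j$th smallest eigenvalue of $H_a$ is $s_k$. Ky Fan's minimum principle and summation by parts give
$$\sum_j\lambda_jq_\Pi(\hat L_j)\ge\sum_{k=2}^ds_k\Lambda_k.\tag{8}$$

Next let $l<m$. Using $b_{ik}\le2$ for $k\le l$, and $b_{ik}+b_{ki}=2$ for $k>l$, we find
$$\sum_{l<i\le m}c_{im}\le(m-l)+2l(m-l)+(m-l)^2=\sum_{l<k\le m}2k.$$
Summing (7) over $i>l$ therefore yields $\sum_{k>l}(2ks_k-1)\ge0$.

Put $\alpha_1=0$ and $\alpha_k=\Lambda_k/(2k)$ for $k\ge2$. This sequence is nondecreasing, because $\alpha_k$ is $(2k-1)/(2k)$ times the average of $\lambda_j$ over $\mathcal I_k$. Thus
$$\sum_{k=2}^ds_k\Lambda_k-\Delta_-=\sum_{l=1}^{d-1}(\alpha_{l+1}-\alpha_l)\sum_{k>l}(2ks_k-1)\ge0.$$
With (8), this proves the first claim. Finally, the spectral measurement of $\hat L_1$, used for qubits in [1], has $q_\Pi(\hat L_1)=1$ in every dimension. Hence $\Delta\ge\lambda_1$, and (6) follows. ∎

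### D. Attainability

When the spectrum of $S_B$ spans many scales, reversibility makes transitions toward small eigenvalues rare. This produces the extremal models.

Divide $\{1,\dots,d\}$ into consecutive blocks, and let $S_B$ have eigenvalues proportional to $\epsilon^\nu$ on the $\nu$th block. We call such a state *graded*. Below, $\mathrm{Tr}_VT$ is the trace of the compression of $T$ to $V$. The terms $o(1)$ refer to $\epsilon\to0$ at fixed $d$, and are uniform in $\Pi$.

**Lemma 5.** *For a graded state, $I^\perp$ has an orthogonal decomposition of the following form. A block of size $r$ preceded by $\ell$ indices contributes spaces $V_1,V_2,V_3$ of dimensions $2\ell r$, $r^2-1$ and $1$, except that the first block has no $V_3$. For each POVM and each block there are $e,f\ge0$ with $e+f\le1$ such that*
$$\mathrm{Tr}_{V_1}T_\Pi\le re+o(1),\qquad\mathrm{Tr}_{V_2}T_\Pi\le(r-1)f+o(1),\qquad\mathrm{Tr}_{V_3}T_\Pi\le f+o(1).$$

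*Proof.* By (F2), we may assume that $\Pi$ has rank one. Consider a block $B$ with projector $P$ and eigenvalue $p$. Let $V_1$ be spanned by $F_{ik},F_{ki}$ with $i\in B$ and $k\le\ell$. Let $V_2$ consist of the traceless Hermitian matrices supported on $B$, and let $V_3=\mathbb RP$. Over all blocks, these spaces orthogonally decompose the Hermitian matrices. Put
$$e=\frac1r\sum_{i\in B,\ k\le\ell}t_{ik},\qquad f=\frac1r\sum_{i,k\in B}t_{ik}.$$
Lemma 1 gives $e+f\le1$. It also gives $t_{ki}\le\epsilon t_{ik}$ for $i\in B$ and $k\le\ell$, so the trace on $V_1$ is at most $(1+\epsilon)re$. The trace on $V_2\oplus V_3$ is $rf$. Direct substitution and (2) give $q_\Pi(P/\sqrt{rp})=f$, which leaves $(r-1)f$ for $V_2$.

For the first block, the unit vector $P/\sqrt{rp}$ is within $O(\sqrt\epsilon)$ of $I$. Apply to all the spaces the plane rotation that takes this vector to $I$, and discard $\mathbb RI$. By (F1), the traces change by $O(\sqrt\epsilon)$. ∎

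**Theorem 6 (Attainability).** *Fix $d$ and $\lambda_1,\dots,\lambda_n$, and let $\Delta_{\inf}$ be the infimum of $\Delta$ over all problems with these data. Then*
$$\max\{\lambda_1,\Delta_-\}\le\Delta_{\inf}\le\sum_{k=2}^d\lambda_{d^2-k^2+1}\le\frac{11}5\max\{\lambda_1,\Delta_-\},\tag{9}$$
*and $\Delta_{\inf}\le\Delta_-+(1+\frac12\ln d)\lambda_1$. Over all $n$-parameter models in dimension $d$,*
$$d-\sqrt{d^2-n}\ \le\ \inf\gamma\ \le\ \Big\lceil d-\sqrt{d^2-n}\,\Big\rceil.\tag{10}$$

*Proof.* The lower bounds are Theorems 3 and 4. For the upper bounds, take a graded state with blocks of size one. For $k\ge2$, the space $V_1\oplus V_3$ of the $k$th block has dimension $2k-1$, and the trace of $T_\Pi$ on it is at most $1+o(1)$. Using (F3), choose the $\hat L_j$ with $j\in\mathcal I_k$, $j\le n$, in this space. Their contribution to (1) is at most $\lambda_{d^2-k^2+1}+o(1)$. This proves the middle inequality in (9).

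If $\lambda_1=\dots=\lambda_n=1$, the sum in (9) counts the integers $k\le d$ with $k>\sqrt{d^2-n}$. This gives (10).

In general, the first entry of each group is at most the average of the preceding group. The sum in (9) is therefore at most
$$\lambda_1+\sum_{k=3}^d\frac{\Lambda_k}{2k-1}.$$
For $k\ge3$, the $k$th term is at most $\frac65\Lambda_k/(2k)$, and also at most $(\Lambda_k+\lambda_1)/(2k)$. These two estimates give the remaining claims. ∎

In particular, $\inf\gamma=m$ when $n=2md-m^2$. The measurement in Theorem 3 uses no knowledge of the operators $L_j$. At these values of $n$, such knowledge does not improve the worst case at all.

### E. Consequences for Point Estimation

Lemmas 1 and 2 nearly match at each individual state. For $y\in[0,\infty)^d$ define
$$\omega_{ik}(y)=\frac{p_ky_i+p_iy_k}{p_i+p_k},\qquad\Phi(S_B)=\max_{\sum_iy_i=1}\Big(\sum_{i,k}\sqrt{\omega_{ik}(y)}\Big)^2.$$
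The inner sum is a concave function of $d$ variables. The uniform choice of $y$ gives $\Phi\ge d^3$.

**Theorem 7 (State-dependent Gill-Massar bound).** *Every full-rank state satisfies*
$$\Phi\le\mathcal C_{\rm pt}+1\le(1+1/d)\,\Phi.$$

*Proof.* For the lower bound, take a rank-one POVM with $T_\Pi>0$ and put $\tau_{ik}=(t_{ik}+t_{ki})/2$. Reversibility gives $t_{ik}=b_{ik}\tau_{ik}$. Hence
$$\sum_iy_i=\sum_{i,k}y_ib_{ik}\tau_{ik}=\sum_{i,k}\omega_{ik}\tau_{ik}.$$
Lemma 1 and the Cauchy-Schwarz inequality now give
$$\mathrm{Tr}\,T_\Pi^{-1}\ge\sum_{i,k}\frac1{q_\Pi(F_{ik})}\ge\sum_{i,k}\frac1{\tau_{ik}}\ge\frac{(\sum_{i,k}\sqrt{\omega_{ik}})^2}{\sum_iy_i}.$$

For the upper bound, minimize $\sum_{i,k}(1+\delta_{ik})/a_{ik}$ over symmetric matrices with positive entries, subject to
$$\sum_kb_{ik}a_{ik}+a_{ii}=1\quad\text{for all }i.\tag{11}$$
The feasible set is nonempty and bounded, and the objective diverges when an entry tends to zero. So a minimizer exists. With Lagrange multipliers $y_i$, stationarity reads $a_{ik}^{-2}=\omega_{ik}(y)$. In particular, $y_i=a_{ii}^{-2}>0$. The matrix
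$$\frac{2a_{ik}}{p_i+p_k}=2\,(p_ip_k)^{-1/2}(p_i+p_k)^{-1/2}\Big(\frac{y_i}{p_i}+\frac{y_k}{p_k}\Big)^{-1/2}$$
is CP by (3). Lemma 2 with $h_i=a_{ii}$ gives $T_\Pi\ge H_a$. With $Y=\sum_iy_i$, it follows that
$$\mathrm{Tr}\,T_\Pi^{-1}\le\sum_{i,k}\sqrt{\omega_{ik}}\le\sqrt{\Phi Y}.$$
Multiplying (11) by $y_i$ and summing gives
$$Y=\sum_{i,k}\sqrt{\omega_{ik}}+\sum_i\sqrt{y_i}\le(\sqrt\Phi+\sqrt d)\sqrt Y.$$
Therefore $\mathrm{Tr}\,T_\Pi^{-1}\le\Phi+\sqrt{d\Phi}\le(1+1/d)\Phi$. ∎

**Corollary 8 (Worst-case Bures error).** *Every full-rank state satisfies*
$$\mathcal C_{\rm pt}\le U_d:=\frac{d(d+1)(4d-1)}3-2\le\frac43\,\mathcal C_{\rm GM}.$$
*Moreover, $\sup_{S_B}\mathcal C_{\rm pt}=\frac43d^3+d^2+O(d^{5/3})$. Hence $4/3$ cannot be replaced by a smaller constant.*

*Proof.* Take the POVM of Theorem 4. Let $\xi_1\le\xi_2\le\cdots$ be the eigenvalues of $T_\Pi$ on $I^\perp$. Apply that theorem to the corresponding eigenvectors, with $\lambda_j=\xi_j^{-2}$. By the Cauchy-Schwarz inequality,
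$$\sum_j\xi_j^{-1}\ge\sum_{k=2}^d\sum_{j\in\mathcal I_k}\frac{\xi_j^{-2}}{2k}\ge\frac{(\sum_j\xi_j^{-1})^2}{\sum_{k=2}^d2k(2k-1)}.$$
The last denominator is $U_d$, so $\mathcal C_{\rm pt}\le U_d$. Also $\frac43\mathcal C_{\rm GM}-U_d=(d-1)(d-2)/3\ge0$.

Conversely, for a graded state we have $\mathrm{Tr}\,\hat{\mathrm J}^{-1}\ge\sum_V(\dim V)^2/\mathrm{Tr}_VT_\Pi$, summed over the nonzero spaces of Lemma 5. Take nearly optimal POVMs, and let $\epsilon\to0$ along a sequence on which all $e,f$ converge. In the limit, each block after the first contributes at least
$$\frac{4\ell^2r}e+\frac{(r+1)^2(r-1)+1}f\ge r\Big(2\ell+\sqrt{r^2+r-1}\Big)^2,$$
because $e+f\le1$. The first block contributes at least $r(r^2+r-1)-1$. Thus
$$\sup_{S_B}\mathcal C_{\rm pt}\ge\sum_{\rm blocks}r\Big(2\ell+\sqrt{r^2+r-1}\Big)^2-1.\tag{12}$$

Put $v=2\ell+r+\frac12\le2d$. Since $\sqrt{r^2+r-1}\ge r+\frac12-\frac1r$, a summand in (12) is at least $rv^2-4d$. On the other hand,
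$$\sum_{k=\ell+1}^{\ell+r}2k(2k-1)=rv^2+\frac{r^3-r}3-\frac r4.$$
Choose $O(d^{2/3})$ blocks, each of size at most $\lceil d^{1/3}\rceil$. Then (12) is at least $U_d-O(d^{5/3})$. ∎

## IV. Examples

### A. Model One: Qutrits

For $d=3$ the worst case of $\gamma$ can be found for every $n$. Equation (9) gives $\inf\gamma=1$ for $n\le5$.

For $n\ge6$, the orthogonal complement of $I,\hat L_1,\dots,\hat L_n$ is spanned by two matrices $N_1,N_2$, possibly zero. The matrix $S_B\circ N_1+\mathrm i\,S_B\circ N_2$ is traceless, so it has zero diagonal in some orthonormal basis [18]. Measuring in that basis gives $q_\Pi(N_1)=q_\Pi(N_2)=0$. Since $\mathrm{Tr}\,T_\Pi=3$ and $q_\Pi(I)=1$, we obtain $\gamma=2$. Thus the B-GM bound with the natural weight is attained by every qutrit model with at least six parameters. The same argument gives $\gamma=d-1$ whenever $n\ge d^2-3$.

Qutrits also show that $2k$ cannot be replaced by $2k-1$ in Theorem 4. Take a graded state with block sizes $(1,2)$. In the second block, give weight $2$ to the three directions in $V_2$ and weight $1$ to the four directions in $V_1$. Lemma 5 gives $\Delta\le2+o(1)$, whereas $\Lambda_3/5+\Lambda_2/3=34/15$.

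### B. Model Two: Thermal States

Let $p_k\propto e^{-\beta k}$ with a fixed $\beta>0$, as for a truncated oscillator. Consider the model spanned by the off-diagonal $F_{ik}$ with $\max(i,k)>d-m$, where $1\le m<d$. It has $n=2md-m^2-m$ parameters.

In Lemma 1, the last $m$ rows contribute at most $m$. For $i\le d-m<k$, we have $t_{ik}\le e^{-\beta(k-d+m)}t_{ki}$. Together with (5) at index $m-1$, this gives
$$m-\frac m{2(d-m)+1}\le\gamma\le m+\frac1{e^\beta-1}.$$
For $m\le d/2$, the reverse inequality is therefore tight up to an additive constant at every fixed temperature.

For point estimation, take $y_i=i^2$. Then $\sqrt{\omega_{ik}}\ge\max(i,k)(1-e^{-\beta|i-k|})$, and so
$$\Phi\ge\frac{\big(\frac23d^3-O_\beta(d^2)\big)^2}{\frac13d^3+O(d^2)}=\frac43d^3-O_\beta(d^2).$$
By Theorem 7 and Corollary 8, $\mathcal C_{\rm pt}/\mathcal C_{\rm GM}\to4/3$ as $d\to\infty$. Thermal states are thus asymptotically the hardest states for single-copy estimation in the Bures metric.

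## V. Discussion and Outlook

The data that determine the Bayes risk of a qubit model still guarantee a definite risk reduction in every dimension. We found this guarantee exactly for the natural weight when $d^2-n$ is a square, and up to a factor $11/5$ for all weights. In point estimation, $\Phi$ is a correction of the GM bound that is asymptotically attainable uniformly over full-rank states.

Two questions remain open. First, we do not know whether the upper bound in (10) is always an equality. It is one when $d^2-n$ is a square, when $n\le2d-1$, and when $n\ge d^2-3$. The first undecided case is $d=4$, $n=8$. Second, we have determined $\sup_{S_B}\mathcal C_{\rm pt}$ only up to $O(d^{5/3})$. Its exact value may be given by the best block partition in (12).
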